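# The Price of Keeping Every Product on Sale: Tight Competitive Ratios for Personalized Bundle Recommendation

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the model of Ettl, Harsha, Papush and Perakis, a seller with limited stock offers each consumer one discounted bundle, but cannot stop her from buying at list price. We ask what this restriction costs under adversarial arrivals. We assume that list prices are fixed in advance and never rise, that discounts are capped at a fixed fraction below one, and that list-price demand for a product is unaffected by the stock or promotion of other products.

**Methodology:** We analyze bid-price policies by a sample-path coupling and construct matching hard instances.

**Academic and Practical Relevance:** Classical inventory-balancing guarantees allow the seller to hide products, which a bundle recommendation engine cannot do.

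**Results:** Let $\rho$ bound the ratio of a bundle's list price to that of any of its components, and let all inventories be at least $\rho$. The optimal competitive ratio is $\Theta(1/\sqrt{\rho\ln\rho})$, even for randomized policies, compared with $\Theta(1/\ln\rho)$ when products may be withheld. For deterministic policies it is $(1+o(1))\sqrt{2/(\rho\ln\rho)}$. Deterministic policies that consult only the remaining stock of the products a consumer might buy achieve $\Theta(\rho^{-2/3})$, and the multiplicative algorithm of Ettl et al. guarantees at most $2/\rho$. If bundles contain a bounded number of products, randomization restores $\Theta(1/\ln\rho)$.

**Managerial Implications:** For worst-case protection, a seller should ration the units that leave in bundles, and should count them separately from list-price sales.

*Key words:* pricing and revenue management, bundling, inventory balancing, competitive analysis

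## 1. Introduction

Online sellers often keep recommendations separate from the storefront. An airline may offer a traveler a discounted package of wi-fi and lounge access, while both products remain available to everyone at their usual prices. Ettl et al. (2019) built this feature into their model of personalized bundle pricing. They adapted the inventory-balancing method of Golrezaei et al. (2014) to it and reported strong performance on airline and retail data.

Inventory balancing, however, was designed for a seller who chooses what each consumer sees. That seller can save the last units of a product for a valuable future request. A seller who controls only the recommendation cannot, because ordinary shoppers will buy those units. If an inexpensive product later turns out to be needed in an expensive bundle, every unit used in an earlier promotion may cost one such sale.

We ask how much of the clairvoyant revenue can be guaranteed when every product stays on sale. The answer depends on the *bundle ratio* $\rho$, which bounds the list price of a bundle divided by that of its cheapest component. When all list prices are equal, $\rho$ is the maximum bundle size.

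### 1.1. Contributions

The following results hold in the model of Section 2, for a fixed discount cap and inventories of at least $\rho$.

1. **An optimal algorithm.** A deterministic policy that charges an exponential toll on units sold in bundles has competitive ratio at least $(1-o(1))\sqrt{2/(\rho\ln\rho)}$ (Theorem 1). No deterministic policy improves the constant (Theorem 4). No randomized policy improves the order (Theorem 5). Both limits hold for arbitrarily large inventories.

2. **The cost of tracking only remaining stock.** The best ratio among stock-based policies, defined in Section 3.2.2, is $\Theta(\rho^{-2/3})$ (Theorem 2). The multiplicative algorithm belongs to this class and guarantees at most $2/\rho$ (Proposition 2).

3. **The value of randomization for small bundles.** With at most $d$ products per bundle, a randomized policy guarantees $\Omega(1/(d\ln\rho))$ (Theorem 3). For two-product bundles this separates randomized from deterministic policies exponentially, however large the inventories are.

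### 1.2. Literature Review

Our work draws on two streams of literature. In the first, the seller may refuse any request. Golrezaei et al. (2014) obtain the ratio $1-1/e$ for personalized assortments with large inventories. Ball and Queyranne (2009) treat one product with several fares, and Ma and Simchi-Levi (2020) give tight ratios for many products with several prices. For requests that use several resources, exponential bid prices give logarithmic guarantees with large capacities (Awerbuch et al. 1993, Buchbinder and Naor 2009). Tröbst and Udwani (2024) show that the optimal ratio for fractional matching with hyperedges of size $d$ is $(1+o(1))/\ln d$. We use exponential bid prices too, but logarithmic guarantees do not survive in our setting.

In the second stream, some demand is outside the seller's control. Netessine et al. (2006) study cross-selling with stochastic arrivals. Ettl et al. (2019) give an instance-specific bound for adversarial arrivals, which depends on each consumer's smallest purchase propensity. Chen et al. (2024) obtain a ratio of $1/4$ for checkout recommendations, where a stock-out also destroys add-on opportunities. There a consumer's type is her primary item, whereas here consumers who need the same product can differ widely in value. Manshadi et al. (2022) study matching with external traffic that cannot be steered, and we borrow their idea of accounting separately for two sources of demand. Each of their matches uses one resource, and external traffic improves the achievable ratio. Feng et al. (2025) make inventory balancing robust to supply shocks, with nonnegative exogenous shocks in their main model. To our knowledge, the square-root law proved here is new.

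Several proof devices come from earlier work. We use the fare ladder of Ball and Queyranne (2009) and the random classification of Awerbuch et al. (1994). Theorem 5 builds on the halving adversary of Azar et al. (1995) and on the hidden good and bad choices of Halldórsson et al. (2002) and Tröbst and Udwani (2024).

## 2. Problem Setting and Model Formulation

Product $i$ has integer inventory $I_i\ge I_{\min}$ and is not replenished. Consumers $t=1,\dots,T$ arrive in turn. The list prices $p_i^1\ge p_i^2\ge\dots>0$ are fixed in advance and common to all policies, so markdowns are allowed. Write $p^t(S)=\sum_{i\in S}p_i^t$. The seller has a catalog $\mathcal S$ of bundles satisfying

$$p^t(S)\le\rho\,p_i^t\qquad\text{for all } t \text{ and all } i\in S\in\mathcal S.$$

An *offer* $a=(S,q)$ consists of an in-stock bundle $S\in\mathcal S$ and a price $q$. The price lies on a finite ladder in $[(1-\epsilon)p^t(S),\,p^t(S)]$ that includes both endpoints, where $0\le\epsilon<1$. The seller makes at most one offer to each consumer. We call these data a *setup*. Asymptotic statements refer to $\rho\to\infty$ with $\epsilon$ fixed.

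### 2.1. Consumer Behavior

**Assumption 1.** Consumer $t$ draws a pair $(B_t,A_t)$, independently of other consumers. Here $B_t$ is her shopping list and $A_t$ is the set of offers she would accept. If the seller's offer $(S,q)$ is in $A_t$, she buys $S$ for $q$. In every case, she buys at list price one unit of each in-stock product in $B_t$ that she did not obtain in the bundle.

The joint distribution of $(B_t,A_t)$ is her *type*. It is arbitrary and is revealed on arrival. The seller does not see the draw before making an offer.

The assumption covers additive random valuations $v_i$. In that case $B_t=\{i:v_i\ge p_i^t\}$, and the consumer accepts when $\sum_{i\in S}\min(v_i,p_i^t)\ge q$. It also covers the independent logistic demands in the airline study of Ettl et al., and consumers who notice a bundle only when it is recommended. It excludes the substitution present in their retail study. Some restriction of this kind is necessary.

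**PROPOSITION 1.** *If consumers may substitute after a stock-out, no policy has a competitive ratio bounded away from zero, even with $\rho=1$ and arbitrarily large inventories.*

Let $\pi_t(a)=\mathbb P(a\in A_t)$. The expected *lift* of an offer, net of the list-price sales it displaces, is

$$\ell_t(a)=\mathbb E\big[\mathbb 1\{a\in A_t\}\,(q-p^t(S\cap B_t))\big].$$

The null offer has $\pi_t=\ell_t=0$.

### 2.2. Challenges

The following *anchor setups* show the main difficulty. An anchor product has price 1 and $I$ units. Each bundle pairs it with one companion product, which has $I$ units and price $r-1$ for some $r\in[2,\rho]$. A *type-$r$ consumer* has an empty list and accepts any offer of one specified pair with list price $r$. A *list consumer* buys the anchor and accepts no offer.

Suppose a policy has sold $K$ anchor units in bundles, for at most $m$ each. The adversary can now send $I-K$ list consumers, followed by $K$ consumers of type $\rho$. The policy runs out of the anchor before the last group arrives. A clairvoyant seller would have skipped the early bundles and served that group. Hence a policy with competitive ratio at least $1/C$ must satisfy

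$$C\ \ge\ \frac{\rho K}{I+mK}.\tag{1}$$

The policy must therefore keep $K$ small. It must also sell enough to be competitive if the sequence ends early.

### 2.3. Clairvoyant Formulation

Let OPT be the expected revenue of the best policy that knows all types in advance, but not the draws. This policy cannot withhold products either. The *competitive ratio* of an online policy with expected revenue ALG is the infimum of ALG/OPT over all sequences of types.

Ettl et al. use a linear program as their benchmark. Let $b_i^t=\mathbb P(i\in B_t)$, and let $u_i^t(a)$ be the probability that consumer $t$ buys product $i$ under offer $a$ when everything is in stock. With the null offer included, their program becomes

$$\mathrm{LP}=\max_{z\ge0}\Big\{\sum_{t,i}p_i^tb_i^t+\sum_{t,a}z_{ta}\ell_t(a)\ :\ \sum_{t,a}z_{ta}u_i^t(a)\le I_i\ \ \forall i,\quad \sum_a z_{ta}=1\ \ \forall t\Big\}.\tag{2}$$

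This program is infeasible when expected list demand exceeds inventory, so we take OPT as the main benchmark. Theorem 1 also holds against LP whenever (2) is feasible. So do our impossibility results under Assumption 1, because their clairvoyant plans serve all list demand and are feasible in (2).

## 3. Approximation Algorithms

The guarantees in this section are proved in Appendix A, and the impossibility results in Appendix B.

### 3.1. The Multiplicative Algorithm

The multiplicative algorithm of Ettl et al. multiplies each product's expected revenue by a penalty $\psi$ of its remaining stock fraction. It multiplies the expected bundle discount by the smallest penalty in the bundle. For a consumer with an empty list, any acceptable offer then has a positive score, so the algorithm never passes up the sale.

**PROPOSITION 2.** *Suppose $\rho\ge2$ and $\psi$ is positive whenever stock is positive. For every inventory level, there is an anchor setup on which the multiplicative algorithm has competitive ratio at most $2/\rho$. The same holds for its rolling version.*

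### 3.2. Additive Toll Algorithms

A *toll algorithm* sets a toll $\theta_i^t\ge0$ for each product, based on the history before consumer $t$. It scores offers by

$$G_t(a)=\ell_t(a)-\pi_t(a)\sum_{i\in S}\theta_i^t.\tag{3}$$

It makes the best in-stock offer if that score is positive, and makes no offer otherwise. Ties are broken in a fixed order. Tolls are accounting charges and are not paid by consumers.

For a run of a policy, we use the following notation.

- $R$ is bundle revenue, $L_i$ is list-price revenue from product $i$, and $L=\sum_iL_i$.
- $W_i$ is the value of all units of $i$ sold, at the list prices when they were sold, and $W=\sum_iW_i$. Thus $W\le L+R/(1-\epsilon)$.
- $D_i$ is the number of units of $i$ sold in bundles.
- $\mathcal Z$ is the set of products that run out, and $\tau_i$ is the consumer who takes the last unit of $i$. We set $\tau_i=\infty$ for $i\notin\mathcal Z$.

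**LEMMA 1.** *For every toll algorithm, the total toll on accepted bundles is at most $R$ on every sample path, and*

$$\mathrm{OPT}\le\mathbb E\Big[W+R+\sum_iI_i\max_t\theta_i^t+\rho\sum_{i\in\mathcal Z}p_i^{\tau_i}D_i\Big].\tag{4}$$

The third term is the usual cost of high bid prices. The fourth is the cost of stock-outs that the seller could not prevent. Raising the tolls increases the former and reduces the latter.

#### 3.2.1. Bundle-Toll Algorithm

Let $y_i^t$ be the fraction of $I_i$ sold *in bundles* before consumer $t$. Set

$$\theta_i^t=p_i^t\,\Phi(y_i^t),\qquad \Phi(y)=\beta(e^{\lambda y}-1),\qquad \lambda=\sqrt{\tfrac12\rho\ln\rho},\qquad \beta=\frac1{\ln\rho}.$$

**THEOREM 1.** *On every setup with $I_{\min}\ge\rho$, the bundle-toll algorithm has competitive ratio at least*

$$(1-o(1))\sqrt{\frac{2}{\rho\ln\rho}},$$

*where the $o(1)$ term depends only on $\rho$ and $\epsilon$. The same guarantee holds against* LP *whenever (2) is feasible.*

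The algorithm uses no forecast. Like the multiplicative algorithm, it requires one enumeration of the offers for each consumer.

#### 3.2.2. Stock-Toll Algorithm

Call a deterministic policy *stock-based* if, for a given setup, its offer depends only on $t$, the consumer's type, and the remaining stock of the products she might buy. These are the products that, with positive probability, are on her list or in an offer she accepts. Offers she never accepts count as null.

The multiplicative algorithm is stock-based. So is the *stock-toll algorithm*, which sets $\theta_i^t=\rho^{2/3}p_i^tx_i^t$, where $x_i^t$ is the total fraction of $I_i$ sold before $t$.

**THEOREM 2.** *(a) If $I_{\min}\ge\rho$, the stock-toll algorithm has competitive ratio at least $(1-\epsilon)/(6\rho^{2/3})$.*

*(b) For every $\rho\ge8$ and every $I$, there is an anchor setup with inventories $I$ on which no stock-based policy has competitive ratio above $2\rho^{-2/3}$.*

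### 3.3. Randomized Price-Class Algorithm

Let $N=1+\lceil\log_2(\rho/(1-\epsilon))\rceil$. The *class* of an offer $(S,q)$ is $\lfloor\log_2q\rfloor \bmod N$. Before the first arrival, choose one class uniformly at random. Then run (3) with zero tolls, using only offers in that class.

**THEOREM 3.** *If bundles contain at most $d$ products, the price-class algorithm has competitive ratio at least $\big((2d+1)N+(1-\epsilon)^{-1}\big)^{-1}$, for any inventories.*

## 4. Hard Instances and Comparisons

### 4.1. Deterministic Policies

**THEOREM 4.** *For every $I$, there is an anchor setup with inventories $I$ on which no deterministic policy has competitive ratio above $(1+o(1))\sqrt{2/(\rho\ln\rho)}$. For $\epsilon>0$, the bound holds with an extra factor $(1-\epsilon)^{-1/2}$ even if all consumers have known, deterministic, additive valuations.*

Thus even independent products are hard. The discount cap alone makes them complementary, because an inexpensive product can be needed to make a discount permissible.

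### 4.2. Randomized Policies

By Theorem 3, a randomized seller escapes the bound of Theorem 4 on anchor setups. With large bundles there is no such escape.

**THEOREM 5.** *Let $d$ be a sufficiently large integer. There are setups with unit list prices, bundles of $d$ products (so that $\rho=d$), and arbitrarily large inventories, on which no randomized policy has competitive ratio above $400/\sqrt{d\ln d}$.*

The construction hides the future anchors, which we call *keys*, among many candidates. Every sale consumes some candidates, and only the clairvoyant seller knows which ones are safe to use.

Two further features are needed. Each bundle touches many groups of candidates, so the seller cannot protect many groups by choosing whom to serve. Candidates are also touched on geometrically many time scales, so the seller cannot escape by selling in bursts.

### 4.3. Comparisons

To isolate the cost of keeping products on sale, we record the guarantee in the same model without that restriction. It follows from standard arguments.

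**PROPOSITION 3.** *If both the seller and the clairvoyant may withhold any products from each consumer, and $I_{\min}\ge\rho$, the optimal competitive ratio is $\Theta(1/\ln\rho)$.*

| Policies | Best competitive ratio | Source |
|---|---|---|
| Allowed to withhold products | $\Theta(1/\ln\rho)$ | Proposition 3 |
| Randomized, fixed size limit $d\ge2$ | $\Theta(1/\ln\rho)$ | Theorem 3, inequality (8) |
| Randomized | $\Theta(1/\sqrt{\rho\ln\rho})$ | Theorems 1 and 5 |
| Deterministic | $(1+o(1))\sqrt{2/(\rho\ln\rho)}$ | Theorems 1 and 4 |
| Stock-based | $\Theta(\rho^{-2/3})$ | Theorem 2 |
| Multiplicative algorithm | at most $2/\rho$ | Proposition 2 |

**Table 1.** Worst-case ratios under Assumption 1, with $\epsilon$ fixed and $I_{\min}\ge\rho$.

These are worst-case asymptotic results, and they do not conflict with the good empirical performance reported by Ettl et al. We have not determined the leading constant for randomized policies, or the exact joint dependence on $d$ and $\rho$. We also do not treat list prices that react to inventory.

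## Appendix A: Proofs of the Guarantees

**Proof of Theorem 1.** We bound the last two terms of (4) on each sample path.

*The toll term.* Summing over the times $s$ at which the algorithm sells $i$ in a bundle, define

$$V_i=I_i\sum_s p_i^s\big(\Phi(y_i^s+1/I_i)-\Phi(y_i^s)\big).$$

Let $y_i=D_i/I_i$. Since prices never rise and $\Phi(0)=0$, telescoping gives

$$I_i\max_t\theta_i^t\le V_i,\qquad I_i\,p_i^{\tau_i}\Phi(y_i)\le V_i\quad(i\in\mathcal Z).\tag{5}$$

With $\Lambda=\lambda e^{\lambda/I_{\min}}$, we have

$$I_i\big(\Phi(y+1/I_i)-\Phi(y)\big)=I_i(e^{\lambda/I_i}-1)(\Phi(y)+\beta)\le\Lambda(\Phi(y)+\beta).$$

Accepted bundles have total toll at most $R$ and total list value at most $R/(1-\epsilon)$. Therefore

$$\sum_iV_i\le\Lambda\Big(1+\frac{\beta}{1-\epsilon}\Big)R.\tag{6}$$

*The stock-out term.* An accepted bundle has toll below its price, by the proof of Lemma 1. If it contains $i$, then $p_i^t\Phi(y_i^t)<q\le\rho p_i^t$. Hence

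$$y_i\le\bar y:=\frac{\ln(1+\rho/\beta)}{\lambda}+\frac1{I_{\min}}=o(1).$$

A product in $\mathcal Z$ has thus sold at least $(1-\bar y)I_i$ units at list price, so $p_i^{\tau_i}I_i\le L_i/(1-\bar y)$.

Put $\omega=\rho/(\lambda\beta^2)$, which exceeds 1 for large $\rho$. The tangent to the logarithm at $\omega$ gives

$$\lambda y_i=\ln\Big(1+\frac{\Phi(y_i)}\beta\Big)\le\ln\omega+\frac{\Phi(y_i)}{\beta\omega}.$$

Multiplying by $\rho p_i^{\tau_i}I_i/\lambda$ and using (5), we obtain

$$\rho\,p_i^{\tau_i}D_i\le\frac{\rho\ln\omega}{\lambda(1-\bar y)}L_i+\beta V_i\qquad(i\in\mathcal Z).\tag{7}$$

*Combining the bounds.* Substituting (5)–(7) into (4) yields $\mathrm{OPT}\le\mathbb E[c_LL+c_RR]$, where

$$c_L=1+\frac{\rho\ln\omega}{\lambda(1-\bar y)},\qquad c_R=1+\frac1{1-\epsilon}+(1+\beta)\Lambda\Big(1+\frac\beta{1-\epsilon}\Big).$$

Now $\ln\omega=\frac12\ln\rho+O(\ln\ln\rho)$, $\beta=o(1)$, and $\lambda/I_{\min}\le\lambda/\rho=o(1)$. Both coefficients are therefore $(1+o(1))\lambda$. Since $\mathrm{ALG}=\mathbb E[L+R]$, the first claim follows.

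By Lemma 3 below, replacing OPT with LP adds at most $(1+\sqrt\rho)/(1-\epsilon)=o(\lambda)$ to each coefficient. ∎

**LEMMA 2.** *Run any policy and the clairvoyant on the same draws. The notation of Section 3.2 refers to the former.*

*(a) Let $W^*$ be the list value of the units that the clairvoyant sells to consumers who have those products on their lists. Then $W^*\le W$.*

*(b) For $i\in\mathcal Z$, the clairvoyant has at most $D_i$ units of $i$ after consumer $\tau_i$ leaves.*

**Proof of Lemma 2.** (a) Since prices never rise, the contribution of $i$ to $W^*$ is at most the sum of $p_i^t$ over the first $I_i$ consumers who list $i$ (or all of them, if there are fewer). For $j\le I_i$, the policy has sold at least $j$ units when the $j$th such consumer leaves. Its $j$th unit therefore has a list price at least as high.

(b) By time $\tau_i$, the policy has sold $I_i-D_i$ units to consumers who listed $i$. The clairvoyant sells $i$ to each of them unless it has already run out. ∎

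**Proof of Lemma 1.** We have $G_t(a)\le\pi_t(a)(q-\sum_{i\in S}\theta_i^t)$. So every offer made has toll below its price, which proves the first claim.

Couple the runs as in Lemma 2. Let $a_t$ be the algorithm's offer and $a_t^*=(S^*,q^*)$ the clairvoyant's. Both are determined before the draw of consumer $t$. Hence

$$\mathrm{OPT}=\mathbb E\Big[W^*+\sum_t\ell_t(a_t^*)\Big].$$

Call $a_t^*$ *blocked* if some $i\in S^*$ has $\tau_i<t$. An unblocked offer is available to the algorithm, so $G_t(a_t^*)\le G_t(a_t)$. For a blocked offer we use $\ell_t(a_t^*)\le\pi_t(a_t^*)q^*$ and $G_t(a_t)\ge0$. In both cases,

$$\ell_t(a_t^*)\le G_t(a_t)+\pi_t(a_t^*)\sum_{i\in S^*}\big(\theta_i^t+\rho\,p_i^t\,\mathbb 1\{\tau_i<t\}\big).\tag{$*$}$$

Sum over $t$ and take expectations. The first term contributes at most $\mathbb E[R]$. In the second, we may replace $\pi_t(a_t^*)$ by the indicator of acceptance. The clairvoyant sells at most $I_i$ units of $i$ in total. By Lemma 2(b), it sells at most $D_i$ of them after $\tau_i$, when $p_i^t\le p_i^{\tau_i}$. Together with Lemma 2(a), this proves (4). ∎

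**LEMMA 3.** *If (2) is feasible, then* LP *is at most the right side of (4) plus $(1+\rho/\sqrt{I_{\min}})\,\mathbb E[W]$.*

**Proof of Lemma 3.** Let $z$ be optimal and put $\mu_i^t=\sum_{a:\,i\in S}z_{ta}\pi_t(a)$. Since $\sum_az_{ta}u_i^t(a)\ge\max(b_i^t,\mu_i^t)$, feasibility gives

$$\sum_{t\le s}b_i^t+\sum_{t>s}\mu_i^t\le I_i\qquad\text{for every } s\ge0.$$

Let $\sigma_i=\min(\tau_i,T)$. Up to this stopping time, every consumer who lists $i$ buys it. Thus $\mathbb E\sum_{t\le\sigma_i}p_i^tb_i^t\le\mathbb E[W_i]$. The remaining terms sum to at most $p_i^{\tau_i}I_i\le W_i$ if $i\in\mathcal Z$, and are absent otherwise. So the first sum in (2) is at most $2\mathbb E[W]$.

Put $X_i(s)=\sum_{t\le s}(\mathbb 1\{i\in B_t\}-b_i^t)$. For $i\in\mathcal Z$, at least $I_i-D_i$ consumers list $i$ by time $\tau_i$. Therefore $\sum_{t>\tau_i}\mu_i^t\le D_i+X_i(\tau_i)$. Inequality $(*)$ holds for every offer, and summing it with weights $z_{ta}$ gives

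$$\sum_{t,a}z_{ta}\ell_t(a)\le\mathbb E\Big[R+\sum_iI_i\max_t\theta_i^t+\rho\sum_{i\in\mathcal Z}p_i^{\tau_i}\big(D_i+X_i(\tau_i)\big)\Big].$$

As prices never rise, $p_i^sX_i(s)^2-\sum_{t\le s}p_i^tb_i^t$ is a supermartingale. Optional stopping gives $\mathbb E[p_i^{\sigma_i}X_i(\sigma_i)^2]\le\mathbb E[W_i]$. Also $\mathbb E[\mathbb 1\{i\in\mathcal Z\}p_i^{\sigma_i}]\le\mathbb E[W_i]/I_i$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbb 1\{i\in\mathcal Z\}\,p_i^{\sigma_i}X_i(\sigma_i)\big]\le\mathbb E[W_i]/\sqrt{I_i}.$$

Adding the bounds proves the lemma. ∎

**Proof of Theorem 2(a).** Let $\kappa=\rho^{2/3}$. Since prices never rise, $I_i\theta_i^t\le\kappa W_i$ for all $t$.

Let $P_i$ be the total toll on product $i$ in accepted bundles, so that $\sum_iP_i\le R$. At its $j$th bundle sale, $x_i^t\ge(j-1)/I_i$. For $i\in\mathcal Z$ with $D_i\ge1$, this gives $P_i\ge p_i^{\tau_i}\kappa(D_i-1)^2/(2I_i)$. We also have $W_i\ge p_i^{\tau_i}I_i$. The arithmetic–geometric mean inequality yields

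$$W_i+P_i\ge\sqrt{2\kappa}\;p_i^{\tau_i}(D_i-1).$$

Using $I_i\ge\rho$ and $\rho/\sqrt\kappa=\kappa$, we get $\rho p_i^{\tau_i}D_i\le W_i+\kappa(W_i+P_i)/\sqrt2$. This is trivial if $D_i=0$. Lemma 1 now gives

$$\mathrm{OPT}\le\mathbb E\big[(2+\kappa+\kappa/\sqrt2)W+(1+\kappa/\sqrt2)R\big]\le\frac{6\kappa}{1-\epsilon}\,\mathrm{ALG}.\qquad∎$$

**Proof of Theorem 3.** Fix a class $j$. Let $R_j$ be the algorithm's bundle revenue when it chooses $j$, and couple this run with the clairvoyant's. As in Lemma 1, the clairvoyant's unblocked offers of class $j$ have total expected lift at most $\mathbb E[R_j]$.

Assign each accepted blocked offer of class $j$ to one of its products that the algorithm has exhausted. By Lemma 2(b), product $i$ receives at most $D_i$ such offers. Match them to distinct earlier bundle sales by the algorithm that contain $i$.

Consider a matched pair, with the algorithm's price $q$ at time $s$ and the clairvoyant's price $q^*$. Then

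$$q^*\le\rho p_i^s\le\rho q/(1-\epsilon)\le2^{N-1}q.$$

The two prices have the same class, so $\lfloor\log_2q^*\rfloor\le\lfloor\log_2q\rfloor$ and hence $q^*<2q$. Each sale of the algorithm is matched at most $d$ times. The blocked offers therefore contribute at most $2d\,\mathbb E[R_j]$.

Summing over classes and applying Lemma 2(a) gives $\mathrm{OPT}\le\mathbb E[W]+(2d+1)N\,\mathbb E[R]$, which proves the theorem. ∎

**Proof of Proposition 3.** Use tolls $\theta_i^t=p_i^t((1+\rho)^{x_i^t}-1)$ on all units sold. Choose the offer and the withheld products to maximize expected revenue minus tolls. An exhausted product has toll $\rho p_i^t$.

Take any action of the clairvoyant. Make available at list price exactly the products with $\theta_i^t<p_i^t$. Then drop the offer if it contains an exhausted product. Neither step lowers revenue minus tolls, and the result is feasible for the algorithm. Thus

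$$\mathrm{OPT}\le\mathrm{ALG}+\mathbb E\sum_iI_i\max_t\theta_i^t.$$

The algorithm's expected tolls are at most ALG, since it can always sell nothing. Apply the calculation in (5)–(6) to all sales, with $\beta=1$ and $\lambda=\ln(1+\rho)\le I_{\min}$. It bounds the last term by $2e\ln(1+\rho)\,\mathrm{ALG}/(1-\epsilon)$.

The matching upper bound follows from (8) below, whose instance has no list demand. ∎

## Appendix B: Proofs of the Impossibility Results

**Proof of Theorem 4.** Use an anchor setup with companions for $r\in\{2,\dots,m\}\cup\{\rho\}$, where $m=\lfloor\sqrt\rho/\ln\rho\rfloor$. Suppose a policy has competitive ratio at least $1/C$.

Send $I$ consumers of type 2, then $I$ of type 3, and so on through type $m$. Let $k_r$ be the number of sales to type $r$. Put $R_r=\sum_{s=2}^r sk_s$ and $K=\sum_rk_r$.

The sequence could end after type $r$, in which case $\mathrm{OPT}=rI$. Hence $R_r\ge rI/C$. Summation by parts gives

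$$K=\frac{R_m}m+\sum_{r=2}^{m-1}\frac{R_r}{r(r+1)}\ \ge\ \frac IC\Big(1+\sum_{r=3}^m\frac1r\Big)\ \ge\ \frac IC\ln m.\tag{8}$$

Now (1) gives $C\ge\rho/(C/\ln m+m)$, that is,

$$\frac{C^2}{\ln m}+Cm\ge\rho.$$

If $C>\sqrt{\rho\ln\rho}$, we are done. Otherwise $Cm=o(\rho)$, and so $C^2\ge(1-o(1))\rho\ln m=(1-o(1))\frac12\rho\ln\rho$.

For additive valuations, let a type-$r$ consumer value each of her two products at $1-\epsilon$ times its list price, and all others at zero. Her list is empty, and she accepts only her pair at the deepest discount. Let a list consumer value the anchor at 1 and all others at zero. She takes an anchor unit if one remains, and pays at most 1. Then (8) is unchanged, and (1) holds with $(1-\epsilon)\rho$ in place of $\rho$. The second claim follows. ∎

Inequality (8) also holds in expectation for randomized policies. Taking $m=\lfloor\rho\rfloor$ and using $K\le I$ gives $C\ge\ln\lfloor\rho\rfloor$. This is the classical fare-ladder bound used in Table 1.

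**Proof of Theorem 5.** Set

$$h=\lfloor\tfrac14\log_2d\rfloor,\quad H=64h,\quad M=\lceil\sqrt{d/h}\,\rceil,\quad J=\lceil d^{2/3}\rceil,\quad \gamma=\frac{128}{hM}.$$

For large $d$ we have $M\le J$ and $\gamma<1$. Let $I$ be any positive multiple of $M2^{HJ}$. We construct a random arrival sequence and bound the expected revenue of every deterministic policy. By averaging, this also bounds randomized policies.

*Products.* Take a complete binary tree with leaves $v\in\{0,1\}^H$. Each leaf has $J$ *teams* $(v,j)$, for $j=1,\dots,J$. Each team has its own products $(g,z)$, where $g\in\{1,\dots,64\}$ and $z\in\{0,1\}^h$, with $I$ units each. There are also $d$ filler products with $2^HI$ units each. All list prices are 1, and the catalog contains all sets of $d$ products.

*Secrets.* Each team has an independent uniform secret $\sigma\in\{0,1\}^H$. Split it into consecutive blocks $\sigma^{(1)},\dots,\sigma^{(64)}$ of length $h$. The team's 64 *keys* are the products $(g,\sigma^{(g)})$.

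For a level $l=(g-1)h+r$ with $1\le r\le h$, define the team's two *halves*

$$Y^l_e=\{(g,z):\ z_s=\sigma^{(g)}_s\text{ for all } s<r,\ \ z_r=e\},\qquad e\in\{0,1\}.$$

These sets depend only on $\sigma_1,\dots,\sigma_{l-1}$. The half $Y^l_{\sigma_l}$ contains the key of block $g$. The sets $Y^l_{1-\sigma_l}$ are pairwise disjoint and contain no key.

*Arrivals.* Independently for each leaf, select $M$ of its teams uniformly at random. Visit the leaves from left to right. At each leaf, two groups of consumers arrive.

1. For every key of every selected team, $I-I/M$ consumers list only that key. They accept no offer.
2. Then $I$ *bundle consumers* arrive, with empty lists. Each selected team is assigned $I/M$ of them.

*Links.* Consider a node $u\in\{0,1\}^{l-1}$. Each of its children $u0$ and $u1$ has $Q=2^{H-l}$ leaves below it. Identify $\{1,\dots,Q\}$ with the leaves below $u1$.

Label the $QI$ bundle consumers below $u0$ with vectors $x\in\{1,\dots,Q\}^J$. The labels are fixed by arrival position, and each vector is used equally often. A consumer labeled $x$ is *linked at level $l$* to the $J$ teams $(x_j,j)$.

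Each team below $u1$ thus has exactly $I$ consumers linked to it at level $l$. We call them its *round* at level $l$. A team at leaf $v$ has a round at each level with $v_l=1$. These rounds occur in increasing order of $l$, and all end before leaf $v$ begins.

*Acceptable bundles.* A bundle consumer accepts, at any permitted price, exactly the bundles made up of:

- the 64 keys of her assigned team;
- one of the two halves $Y_0^l,Y_1^l$ of each team to which she is linked, where $l$ is the level of the link;
- the first fillers, as many as are needed to reach $d$ products.

The teams involved are distinct. The first two parts contain at most $64+HJ2^{h-1}=O(d^{11/12}\ln d)$ products, which is less than $d$ for large $d$.

*The clairvoyant.* It always offers the halves $Y^l_{1-\sigma_l}$. Each non-key team product is then used in at most one round, and so at most $I$ times. Each key is used only at its own leaf, at most $I$ times. All consumers are served, and $\mathrm{OPT}\ge2^HId$.

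*The online policy.* Fix a deterministic policy and make the following definitions.

- A node is *heavy* if at least a $\gamma$ fraction of the bundle consumers below it buy.
- A leaf $v$ is *crowded* if at least $H/4$ levels $l$ have $v_l=1$ and the node $v_1\cdots v_{l-1}0$ heavy.
- A round is *busy* if at least $\gamma I/4$ of its consumers buy.
- A busy round at level $l$ is a *hit* if the half sold more often is $Y^l_{\sigma_l}$, with ties resolved in favor of $Y_0^l$.
- A team is *missed* if one of its rounds is not busy although the left child containing that round is heavy.
- A team is *lucky* if it has at least $H/4$ busy rounds but fewer than $H/16$ hits.

Consider a team at a crowded leaf that is neither missed nor lucky. It has at least $H/16$ hits, so some block has at least $h/16$ hits. Each hit sells at least $\gamma I/8$ units of that block's key. Hence at least $h\gamma I/128=I/M$ units of this key are gone before the leaf begins. If the team is selected, the list consumers exhaust the key, and none of its assigned consumers can buy.

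Every bundle sale therefore occurs at an uncrowded leaf, or goes to a consumer assigned to a missed or lucky team. Whether a team is missed or lucky is independent of the selection at its own leaf. Each team is selected with probability $M/J$. So the expected number of sales of the second kind is at most $2^HI$ times the expected fraction of teams that are missed or lucky.

By Lemmas 4–6 below, the expected fraction of bundle consumers who buy is at most

$$\gamma+e^{-H/8}+\frac{8H\ln(2/\gamma)}J+e^{-H/32}.$$

Here $\gamma=\Theta(1/\sqrt{d\ln d})$, the third term is $O(d^{-2/3}\ln^2d)$, and $e^{-H/32}=e^{-2h}=O(d^{-0.7})$. The sum is therefore $(1+o(1))\gamma$.

Each bundle sale earns at most $d$, and list-price revenue is at most $64M\cdot2^HI$. Consequently,

$$\frac{\mathbb E[\mathrm{ALG}]}{2^HId}\le(1+o(1))\gamma+\frac{64M}d=\frac{192+o(1)}{\sqrt{dh}}\le\frac{400}{\sqrt{d\ln d}}.\qquad∎$$

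The three lemmas use two standard tail bounds. Hoeffding's inequality gives $\mathbb P(\mathrm{Bin}(n,\frac12)\le n/4)\le e^{-n/8}$. Chernoff's inequality gives $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ when $X$ is a sum of independent Bernoulli variables with mean $\mu$.

**LEMMA 4.** *In every realization, uncrowded leaves account for at most $(\gamma+e^{-H/8})2^HI$ bundle sales.*

**Proof of Lemma 4.** First consider the leaves that lie at or below a left child that is not heavy. The maximal such children have disjoint subtrees. These leaves therefore account for at most $\gamma2^HI$ sales.

To count the other uncrowded leaves, fix the realization and walk from the root to a uniformly random leaf. At node $u$, mark the step if it goes right and $u0$ is heavy, or if it goes left and $u0$ is not heavy. Given the earlier steps, each step is marked with probability $1/2$. The path to any remaining uncrowded leaf has fewer than $H/4$ marked steps. By Hoeffding's inequality, these leaves form at most an $e^{-H/8}$ fraction of all leaves. ∎

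**LEMMA 5.** *In every realization, at most a fraction $8H\ln(2/\gamma)/J$ of the teams are missed.*

**Proof of Lemma 5.** Let $u0$ be a heavy node at level $l$. Let $\mathcal M$ be the set of teams below $u1$ whose round at level $l$ is not busy. Put $\mu=|\mathcal M|/Q$, and suppose that $\mu\ge8\ln(2/\gamma)$.

A uniformly random bundle consumer below $u0$ has independent label coordinates. Her number of level-$l$ links into $\mathcal M$ is thus a sum of independent Bernoulli variables with mean $\mu$. By Chernoff's inequality, at most a $\gamma/2$ fraction of these consumers have $\mu/2$ or fewer such links.

Since $u0$ is heavy, at least $\gamma QI/2$ buyers have more than $\mu/2$ links into $\mathcal M$. This gives more than $|\mathcal M|\gamma I/4$ links from buyers. But each team in $\mathcal M$ has fewer than $\gamma I/4$ buyers in its round, a contradiction.

Hence $\mathcal M$ contains less than a fraction $8\ln(2/\gamma)/J$ of the $QJ$ teams below $u1$. Summing over nodes and over the $H$ levels proves the lemma. ∎

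**LEMMA 6.** *Each team is lucky with probability at most $e^{-H/32}$.*

**Proof of Lemma 6.** Condition on all selections and on the secrets of all other teams. Until the team's round at level $l$ ends, the arrivals depend on its secret only through $\sigma_1,\dots,\sigma_{l-1}$. These bits therefore determine whether the round is busy and which half was sold more often.

The bit $\sigma_l$ is a fresh fair coin. Thus each busy round is a hit with conditional probability $1/2$. If there are fewer than $H/4$ busy rounds, append independent fair coins. A lucky team has fewer than $H/16$ successes among the first $H/4$ coins, and Hoeffding's inequality gives the bound. ∎

**Proof of Theorem 2(b).** Let $r=\rho^{1/3}\ge2$. Use $I^2$ companions of price $r-1$ and one of price $\rho-1$. Suppose a stock-based policy has competitive ratio at least $1/C$. Send type-$r$ consumers, each with a previously unused companion.

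Suppose that the policy has made $k$ sales and then sells nothing to the next $I$ consumers. Form a second sequence that ends with these same $I$ consumers. In it, replace each earlier buyer with a list consumer, and each earlier non-buyer with a consumer who buys nothing.

The policy meets the last $I$ consumers at the same times and with the same relevant stock. It again sells them nothing, and so earns $k$. The clairvoyant earns at least $(I-k)r$. Hence $k\ge Ir/(C+r)$.

It follows that, on the original sequence, the policy reaches $K=\lceil Ir/(C+r)\rceil$ sales within $I^2$ arrivals. Stop at that point and apply (1) with $m=r$. This gives

$$C\,(C/r+1+r)\ge\rho=r^3.$$

If $C<r^2/2$, the left side is less than $(r^2/2)(3r/2+1)\le r^3$. So $C\ge\rho^{2/3}/2$. ∎

**Proof of Proposition 2.** Send $I$ consumers of type 2 and then $I$ of type $\rho$. For a type-2 consumer, offering her pair at price $q$ has score

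$$\psi_{\rm anchor}+\psi_{\rm companion}-(2-q)\psi_{\min}\ \ge\ q\,\psi_{\min}>0,$$

where $\psi_{\min}$ is the smaller of the two penalties. All other offers score zero. The algorithm therefore sells all $I$ anchor units for at most 2 each, while $\mathrm{OPT}=\rho I$. Rolling normalization does not change the sign of the penalties. ∎

**Proof of Proposition 1.** Take $m$ products of price 1 and one of price $m$, each with $I$ units, and allow only single-product offers. Choose one inexpensive product $j$ uniformly at random.

The first $I$ consumers accept an offer of any inexpensive product and otherwise buy nothing. The next $I$ consumers ignore offers. They buy $j$ if it is in stock, and the expensive product otherwise.

The clairvoyant sells out $j$ to the first group and earns at least $mI$. An online policy sells at most $I/m$ units of $j$ to the first group in expectation. It therefore sells at most $I/m$ expensive units in expectation, and earns at most $3I$. Its ratio is at most $3/m$, and $m$ is arbitrary. ∎
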